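# A short proof of consistent spectral clustering in sparse tensor block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse count tensor can be clustered along one mode by flattening it, forming the hollow Gram matrix, and discarding rows of unusually large degree. Välimaa and Leskelä proved that this spectral method is weakly consistent above a density threshold that has no logarithmic factor. We give a short, self-contained proof of their theorem, including its quantitative error bound, under slightly weaker assumptions. The Gram matrix is written as a sum of independent column contributions, and an inequality of Ihara–Bass type reduces its concentration to one elementary count of walks. The argument needs no nets, discrepancy estimates, chaining or decoupling.

## 1 Introduction

### 1.1 Background

In a tensor block model, the indices of an $n_1\times\dots\times n_d$ array carry hidden cluster labels. These labels determine the mean of each entry, and a density $\rho$ sets the scale of the means. To recover the labels along one mode, one may flatten the array into an $n\times m$ matrix $Y$ and cluster a spectral embedding of the *hollow Gram matrix*
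$$A=YY^\top-\operatorname{diag}(YY^\top).$$

Välimaa and Leskelä [12, Theorem 3.1] showed that this works for sparse sub-Poisson data if rows and columns of large degree are first trimmed. For a bounded number of clusters, it suffices that $D=nm\rho^2$ tends to infinity, however slowly. For equal side lengths and $d\ge3$, this is the threshold $\rho\gg n^{-d/2}$.

The difficult step is to show that the trimmed version of $A-\mathbb EA$ has spectral norm $O(\sqrt D)$. The entries of $A$ are dependent and unbounded, and the trimming depends on the data. The proof in [12] first extends the Kahn–Szemerédi and Feige–Ofek argument [7, 5] to sub-Poisson entries. It then decouples the Gram matrix, splits one factor into layers that restore conditional independence, and treats a cross term by chaining. These steps take more than twenty pages in the latest revision [13].

### 1.2 Main contributions

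We replace those steps by a direct argument. Write $A-\mathbb EA=\sum_lZ_l$, where $Z_l$ is the centered contribution of column $l$. We show that, with high probability and for some $\lambda\asymp\sqrt D$,
$$|x^\top(A-\mathbb EA)x|\le\lambda\|x\|^2+\frac2\lambda\sum_l\|Z_lx\|^2\qquad\text{for all }x\in\mathbb R^n.\tag{1.1}$$
If $x$ is a unit vector supported on the retained rows, the last sum is $O(D)$ by the Cauchy–Schwarz inequality. This gives the required norm bound.

Inequality (1.1) concerns the untrimmed matrix, whose summands are independent. It follows from a short piece of linear algebra (Lemma B.1) and one second-moment estimate (Lemma B.2).

The proof also removes one density assumption of [12] and allows a universal trimming constant. The revised theorem in [13], where the data are first thinned, follows in a few lines.

### 1.3 Related work

Florescu and Perkins [6] analyzed diagonal deletion in bipartite block models, and Lei and Lin [9] did so in multilayer networks. Both consistency results lose a logarithmic factor in the density. Stephan and Zhu [11] avoided such factors in long matrix and tensor completion by using a different estimator, based on a non-backtracking operator. Zhou and Zhu [15] recently obtained sharp bounds for the injective norm of sparse tensors by refining the Kahn–Szemerédi method.

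The closest precedent for our strategy is the work of d'Orsi and Trevisan [3] on refuting random constraint satisfaction problems. Our algebraic step adapts arguments from [1, 2, 4]. Section 4.2 specifies what is borrowed.

### 1.4 Organization

Sections 2 and 3 give the model, the algorithm and the results. Section 4 comments on the assumptions and the method. Section 5 derives the main theorem from two random matrix estimates, which are proved in Appendices A–C.

## 2 Tensor block model

### 2.1 Notation

We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Row $i$ of a matrix $B$ is $B_{i:}$. For $T\subset[n]=\{1,\dots,n\}$, the matrix $B_T$ agrees with $B$ on $T\times T$ and is zero elsewhere.

Asymptotic statements refer to a sequence of models of fixed order $d$. Here $a\ll b$ means $a/b\to0$, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

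### 2.2 Statistical model

Take $\rho>0$, a core tensor $\mathcal S\in[-1,1]^{r_1\times\dots\times r_d}$, and membership vectors $z_j\in[r_j]^{n_j}$. A sample from $\operatorname{TBM}(\rho,\mathcal S,z_1,\dots,z_d)$ is a tensor $\mathcal Y$ with independent integer entries satisfying
$$\mathbb E\mathcal Y_{i_1\dots i_d}=\rho\,\mathcal S_{z_1(i_1)\dots z_d(i_d)}.$$
We fix a mode $k$ with $r_k\ge2$ and abbreviate
$$n=n_k,\qquad m=\prod_{j\ne k}n_j,\qquad r=r_k,\qquad D=nm\rho^2.$$
The matricization $Y=\operatorname{mat}_k\mathcal Y\in\mathbb Z^{n\times m}$ has rows indexed by $i_k$ and columns indexed by the remaining coordinates. An estimate $\hat z$ of $z\in[r]^n$ has misclassification rate
$$\ell(z,\hat z)=\min_\pi\frac1n\#\{i:\pi(\hat z(i))\ne z(i)\},$$
where $\pi$ ranges over the permutations of $[r]$. The estimate is *weakly consistent* if this rate tends to zero in probability.

### 2.3 Cluster balance and separation

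As in [12], the balance and separation coefficients are
$$\alpha_j=\min_{c\in[r_j]}\frac{|z_j^{-1}\{c\}|}{n_j/r_j},\qquad
\delta_k=\min_{c\ne c'}\frac{\|(\operatorname{mat}_k\mathcal S)_{c:}-(\operatorname{mat}_k\mathcal S)_{c':}\|}{(\prod_{j\ne k}r_j)^{1/2}}.$$

### 2.4 Sub-Poisson data

In [12], a random variable $\xi$ is *sub-Poisson with dispersion parameter* $\rho$ if $\mathbb E|\xi-\mathbb E\xi|\le\rho$ and
$$\mathbb Ee^{\theta(\xi-\mathbb E\xi)}\le\exp\{\rho(e^{|\theta|}-1-|\theta|)\}\qquad(\theta\in\mathbb R).$$
If also $|\mathbb E\xi|\le\rho$, as holds for the entries of $\mathcal Y$, then $\mathbb Ee^{\pm\theta\xi}\le\exp\{\rho(e^\theta-1)\}$ for $\theta\ge0$. Adding these two bounds gives
$$\mathbb E\,t^{|\xi|}\le2e^{\rho(t-1)}\qquad\text{for all }t\ge1.\tag{2.1}$$
This is the only tail assumption we use.

## 3 Main results

### 3.1 Algorithm

**Algorithm 1** (hollow SVD tensor clustering [12]). The parameters are a threshold $\tau$ and a relaxation constant $Q>1$.

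1. Form $Y=\operatorname{mat}_k\mathcal Y$ and $A=YY^\top-\operatorname{diag}(YY^\top)$.
2. Compute the degrees $D_i=\sum_{l}\sum_{j\ne i}|Y_{il}Y_{jl}|$ and the retained set $T=\{i:D_i\le\tau\}$.
3. Let the diagonal matrix $\hat\Lambda$ contain the $r$ eigenvalues of $A_T$ of largest absolute value. Let $\hat U\in\mathbb R^{n\times r}$ contain corresponding orthonormal eigenvectors.
4. Find labels $\hat z\in[r]^n$ and centroids $\hat\theta_1,\dots,\hat\theta_r$ for which $\sum_i\|(\hat U\hat\Lambda)_{i:}-\hat\theta_{\hat z(i)}\|^2$ is at most $Q$ times its minimum. Return $\hat z$.

### 3.2 Consistency

**Theorem 3.1** (Weak consistency). *Let $\mathcal Y$ be a sample from $\operatorname{TBM}(\rho,\mathcal S,z_1,\dots,z_d)$ whose entries are sub-Poisson with dispersion parameter $\rho$, or more generally satisfy (2.1). Fix constants $\varepsilon>0$, $Q>1$ and $C_{\rm trim}\ge834$. Suppose that $\delta_k\asymp1$, that $\alpha_j\asymp1$ for all $j$, and that*
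$$r\ll n^{1/3},\qquad\frac{r^{3/2}}{\sqrt{nm}}\ll\rho\ll n^{-1}m^{-\varepsilon}.\tag{3.1}$$
*Then Algorithm 1 with $\tau=C_{\rm trim}nm\rho^2$ is weakly consistent. Moreover, there is a universal constant $C$ such that, for every sequence $0<s\ll r^{-3}$, eventually*
$$
\begin{aligned}
&\mathbb P\left(\ell(z_k,\hat z)\ge CQ\left[\frac{r\sqrt{\alpha_k}}{\delta_k^2\prod_j\alpha_j}\left(\sqrt s+\frac{\varepsilon^{-2}+C_{\rm trim}}{\sqrt{nm}\,\rho}+\frac1n\right)\right]^2\right)\\
&\qquad\le\frac1s\left(e^{-nm\rho^2}+\frac1n\right)+\frac{11}n.
\end{aligned}\tag{3.2}
$$

This implies [12, Theorem 3.1]. That statement additionally assumes $m\rho\gg\log n$ and $C_{\rm trim}\ge\varepsilon^{-1}$, and allows a larger failure probability. It also has $\varepsilon^{-3}$ in place of $\varepsilon^{-2}$, which is weaker because (3.1) forces $\varepsilon<1/2$. We state the balance assumption for all modes, as it is used in [12] and stated in [13]. Section 4.1 shows that balance in mode $k$ alone is insufficient.

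### 3.3 Thinning

To *thin* $\mathcal Y$ with parameter $q\in(0,1]$, replace each entry $y$ independently by $\operatorname{sgn}(y)$ times a $\operatorname{Bin}(|y|,q)$ variable. The revision [13] adds this step to dispense with the upper bound on $\rho$. Its Theorem 3.1 is contained in the following statement.

**Corollary 3.2.** *Replace (3.1) in Theorem 3.1 by*
$$r^3\ll\min\{n,\ nm\rho^2,\ m^{1-\varepsilon}/n\},$$
*where $0<\varepsilon<1$. Thin $\mathcal Y$ with $q=\min\{1,(m^{\varepsilon/2}n\rho)^{-1}\}$. Then Algorithm 1, applied to the thinned tensor with $\tau=C_{\rm trim}nm(q\rho)^2$, is weakly consistent.*

*Proof.* If $\xi'$ is the thinned version of an entry $\xi$, then $\mathbb E\xi'=q\,\mathbb E\xi$ and
$$\mathbb Et^{|\xi'|}=\mathbb E(1+q(t-1))^{|\xi|}\le2e^{q\rho(t-1)}.$$
The thinned tensor therefore follows the same model with density $q\rho$. We have $nq\rho\le m^{-\varepsilon/2}\ll m^{-\varepsilon/3}$ and $nm(q\rho)^2=\min\{nm\rho^2,m^{1-\varepsilon}/n\}\gg r^3$. Apply Theorem 3.1 with $\varepsilon/3$. ∎

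## 4 Discussion

### 4.1 Clustering

The hypotheses in [12] mention only $\alpha_k$, although the error bound there involves every $\alpha_j$. The other modes do matter. Take an $n\times n\times n$ tensor with $\rho=n^{-5/4}$. Give mode 1 two equal clusters, mode 2 the clusters $\{1\}$ and $\{2,\dots,n\}$, and mode 3 one cluster. Let an entry be Bernoulli with mean $\rho/2$ if $z_1(i_1)=1$ and $i_2=1$, and zero otherwise.

Then $\alpha_1=1$, $\delta_1\asymp1$, and (3.1) holds for $\varepsilon<1/8$. But the expected number of nonzero entries is $o(n)$. Almost all indices are thus embedded at the origin, and an optimal solution in step 4 can give them all the same label. Its misclassification rate tends to $1/2$.

### 4.2 Random matrix norm bounds

The Ihara–Bass formula relates the spectrum of a graph to its non-backtracking walks. Watanabe and Fukumizu [14] gave a weighted version. The identity behind Lemma B.1 is a special case of the matrix-weighted version of Bordenave and Collins [2, Proposition 9]. The passage from such an identity to a quadratic-form inequality appears in Fan and Montanari [4], and we use the continuity argument of Benaych-Georges, Bordenave and Knowles [1, Proposition 4.2].

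D'Orsi and Trevisan [3] observed that inequalities of this kind yield a one-sided Feige–Ofek bound after trimming. They also applied them to sparse matrices with dependent entries. The walks in Lemma B.2 are of the kind counted by the wedge operator in [11], and encoding walks step by step goes back to Füredi and Komlós [8].

Two choices keep the present proof short. First, the weights in the Ihara–Bass identity are entire centered column contributions, which absorbs both the dependence within a column and the nonzero mean. Second, we allow a constant loss at each step of a walk. A bound on the maximum degree of the traversed graph then replaces the tangle-freeness used in [3] and the reduction of walks used in [1]. The price is a large numerical constant, which we have not optimized.

## 5 Proofs

### 5.1 Deterministic analysis

The following two lemmas correspond to [12, Section 6.1]. The first uses the standard argument of Lei and Rinaldo [10].

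**Lemma 5.1.** *Let $P\in\mathbb R^{n\times n}$ have rows that are equal within each cluster of $z\in[r]^n$ and at distance at least $\Delta>0$ between clusters. Suppose that $\|A_T-P\|\le u$ and that each of the $r$ clusters has more than $M=128Qru^2/\Delta^2$ members. Then the output of Algorithm 1 satisfies $\ell(z,\hat z)\le M/n$.*

*Proof.* The matrix $\hat P=\hat U\hat\Lambda\hat U^\top$ is a best rank-$r$ approximation of $A_T$ in spectral norm, and $P$ has rank at most $r$. Hence $\|\hat P-P\|\le2u$. Since this difference has rank at most $2r$, we get $\|\hat P-P\|_F^2\le8ru^2$.

Let $\Theta$ have rows $\hat\theta_{\hat z(i)}$. The matrix $P\hat U$ has at most $r$ distinct rows, so it is a competitor in step 4. Therefore
$$\|\Theta\hat U^\top-\hat P\|_F^2=\|\Theta-\hat U\hat\Lambda\|_F^2\le Q\|(P-\hat P)\hat U\|_F^2\le8Qru^2,$$
and $\|\Theta\hat U^\top-P\|_F^2\le32Qru^2$.

Call $i$ *good* if row $i$ of $\Theta\hat U^\top-P$ has norm less than $\Delta/2$. At most $M$ indices are not good, so every cluster contains a good index. Good indices from different clusters receive different labels. As there are only $r$ labels, $\hat z$ agrees with $z$ on all good indices, up to a permutation. ∎

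**Lemma 5.2.** *Let $X=\mathbb EY$, $P=XX^\top$ and $\beta=\prod_{j\ne k}\alpha_j$. If $z_k(i)\ne z_k(i')$, then*
$$\|P_{i:}-P_{i':}\|^2\ge\Delta^2:=\frac{\alpha_k\beta^2\delta_k^4D^2}{2rn}.$$

*Proof.* The vector $v=P_{i:}-P_{i':}$ is constant on clusters. Each column of $\operatorname{mat}_k\mathcal S$ corresponds to at least $\prod_{j\ne k}\alpha_jn_j/r_j$ columns of $X$, so
$$v_i-v_{i'}=\|X_{i:}-X_{i':}\|^2\ge\beta\delta_k^2m\rho^2.$$
Summing over the clusters of $i$ and $i'$ gives
$$\|v\|^2\ge\frac{\alpha_kn}{r}(v_i^2+v_{i'}^2)\ge\frac{\alpha_kn}{2r}(v_i-v_{i'})^2\ge\Delta^2.\qquad∎$$

### 5.2 Sub-Poisson random matrices

In this subsection and the appendices, $Y\in\mathbb Z^{n\times m}$ is any matrix with independent entries satisfying (2.1) and $|\mathbb EY_{il}|\le\rho$. We define $A$, $D_i$ and $T$ as in Algorithm 1, and assume for some $\varepsilon>0$ that
$$n\ge64,\qquad D=nm\rho^2\ge1,\qquad7n\rho\le m^{-\varepsilon}.\tag{5.1}$$
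These conditions give $1\le D\le m^{1-2\varepsilon}/n$, so $m\ge n$ and $\varepsilon<1/2$.

**Theorem 5.3.** *If $\tau\ge D$, then with probability at least $1-11/n$,*
$$\|(A-\mathbb EA)_T\|\le2^{23}\left(\varepsilon^{-1}\sqrt\tau+\varepsilon^{-2}\right).$$

The proof is in Appendix B.

**Lemma 5.4.** *If $\tau\ge834D$, then for every $s>0$,*
$$\mathbb P(n-|T|\ge sn)\le\frac1s\left(e^{-D}+\frac1n\right).$$

The proof is in Appendix C.

### 5.3 Proof of Theorem 3.1

By (3.1), we have $n\gg r^3$ and $D\gg r^3$, and (5.1) holds eventually. Outside an event whose probability is at most the right side of (3.2), the bound in Theorem 5.3 holds and $n-|T|<sn$. We work on this complement.

Let $P$ be as in Lemma 5.2. Independence gives $\mathbb EA=P-\operatorname{diag}P$, so
$$A_T-P=(A-\mathbb EA)_T-(\operatorname{diag}P)_T-(P-P_T).$$
The entries of $P$ are at most $D/n$ in absolute value, and $P-P_T$ has at most $2sn^2$ nonzero entries. The last two terms therefore have norms at most $D/n$ and $\sqrt{2s}\,D$. Since $\varepsilon^{-1}\sqrt{C_{\rm trim}}\le\varepsilon^{-2}+C_{\rm trim}$ and $D\ge1$, we obtain
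$$\|A_T-P\|\le u:=2^{24}D\eta,\qquad\eta=\sqrt s+\frac{\varepsilon^{-2}+C_{\rm trim}}{\sqrt D}+\frac1n.$$

With $\Delta$ from Lemma 5.2, the number $M$ in Lemma 5.1 satisfies
$$\frac Mn=2^{56}Q\,\frac{r^2\eta^2}{\alpha_k\beta^2\delta_k^4}
=2^{56}Q\left[\frac{r\sqrt{\alpha_k}\,\eta}{\delta_k^2\prod_j\alpha_j}\right]^2.$$
The assumptions give $r^3\eta^2\to0$, and hence $M\ll\alpha_kn/r$. Lemma 5.1 thus applies eventually and gives $\ell(z_k,\hat z)\le M/n$. This proves (3.2) with $C=2^{57}$.

Finally, $e^{-D}+1/n\ll r^{-3}$, so we can choose $s$ with $e^{-D}+1/n\ll s\ll r^{-3}$. Both $M/n$ and the failure probability then tend to zero. ∎

## Appendix A. Preliminaries

Set $p=7\rho$, so that $np\le m^{-\varepsilon}\le1$ and $nmp^2=49D$. Let $R_l=\sum_i|Y_{il}|$ be the mass of column $l$. The next lemma shows that moments of order up to $\log_2n$ obey the same bound as those of a Bernoulli variable with mean $p$. We therefore never need to truncate the entries.

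**Lemma A.1.** *For all $i$ and $l$:*

*(i) $\mathbb E|Y_{il}|^\nu\le p$ whenever $\nu\ge1$ and $2^\nu\le n$;*

*(ii) $\mathbb E\big[|Y_{il}|\,\mathbb I\{|Y_{il}|\ge2\}\big]\le2p^2$;*

*(iii) $\mathbb Et^{R_l}\le e^{npt}$ for $1\le t\le1/p$.*

*Proof.* Let $\xi=|Y_{il}|$. Markov's inequality and (2.1) with $t=1/\rho$ give
$$\mathbb P(\xi=j)\le2e\rho^j\le6\cdot7^{-j}p^j\qquad(j\ge1).$$
Since $\sum_{j\ge1}6\cdot7^{-j}=1$, every $f\ge0$ satisfies
$$\mathbb E\big[f(\xi)\mathbb I\{\xi\ge1\}\big]\le\sup_{j\ge1}p^jf(j).$$
For (i), use $j\le2^{j-1}$ to get $p^jj^\nu\le p(2^\nu p)^{j-1}\le p$. For (ii), use $jp^j\le2p^2$ for $j\ge2$. Taking $f(j)=t^j$ gives $\mathbb Et^\xi\le1+pt$, and (iii) follows by independence. ∎

## Appendix B. Proof of Theorem 5.3

### B.1 A quadratic-form inequality

Let $Z_1,\dots,Z_m$ be real symmetric $n\times n$ matrices, and fix an integer $h\ge1$. A word $w\in[m]^h$ is *reduced* if consecutive letters differ. Write $Z_w=Z_{w_1}\cdots Z_{w_h}$.

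For $l,l'\in\{0,1,\dots,m\}$, let $W_{ll'}$ be the sum of $Z_w$ over the reduced words of length $h$ with first letter $l$ and last letter $l'$. The index $0$ means that the corresponding letter is unrestricted. Let $W$ be the block matrix $(W_{ll'})$.

**Lemma B.1.** *If $\lambda\ge2\max_l\|Z_l\|$ and $\lambda^h>\|W\|_F$, then for all $x\in\mathbb R^n$,*
$$\Big|\sum_lx^\top Z_lx\Big|\le\lambda\|x\|^2+\frac2\lambda\sum_l\|Z_lx\|^2.$$

*Proof.* For $\mu\ge\lambda$, define the symmetric matrix
$$F(\mu)=\sum_{l=1}^mZ_l(\mu I+Z_l)^{-1}.$$
We claim that $1$ is not an eigenvalue of $F(\mu)$. Suppose that $F(\mu)u_0=u_0\ne0$, and put $u_l=Z_l(\mu I+Z_l)^{-1}u_0$ for $l\in[m]$. Then
$$\mu u_l=Z_l(u_0-u_l),\qquad u_0-u_l=\sum_{l'\in[m]\setminus\{l\}}u_{l'}.$$
Substituting these identities into each other repeatedly gives
$$\mu^hu_l=\sum_{\substack{w\text{ reduced}\\w_1=l}}Z_w(u_0-u_{w_h})=W_{l0}u_0-\sum_{l'=1}^mW_{ll'}u_{l'}.$$
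Summing over $l\in[m]$ shows that the two outer expressions also agree for $l=0$. Thus $W$ maps $(u_0,-u_1,\dots,-u_m)$ to $\mu^h(u_0,u_1,\dots,u_m)$. Comparing lengths gives $\mu^h\le\|W\|_F$, a contradiction.

The eigenvalues of $F(\mu)$ are continuous in $\mu$, tend to zero as $\mu\to\infty$, and never equal $1$. Hence $F(\lambda)\preceq I$ in the positive semidefinite order. For $|t|\le\lambda/2$,
$$t=\frac{\lambda t}{\lambda+t}+\frac{t^2}{\lambda+t}\le\frac{\lambda t}{\lambda+t}+\frac{2t^2}\lambda.$$
Applying this to the eigenvalues of each $Z_l$ and summing, we get
$$\sum_lZ_l\preceq\lambda F(\lambda)+\frac2\lambda\sum_lZ_l^2\preceq\lambda I+\frac2\lambda\sum_lZ_l^2.$$
Replacing every $Z_l$ by $-Z_l$ leaves the hypotheses unchanged and gives the lower bound. ∎

### B.2 Counting walks

From now on, let
$$A_l(i,j)=Y_{il}Y_{jl}\,\mathbb I\{i\ne j\},\qquad Z_l=A_l-\mathbb EA_l.$$
The matrices $Z_l$ are independent, centered and symmetric. They have zero diagonal and sum to $A-\mathbb EA$.

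**Lemma B.2.** *If $64^h\le n$, then $\mathbb E\|W\|_F^2\le8n(2^{16}D)^h$.*

*Proof.* Each reduced word occurs in four blocks of $W$. Hence $\mathbb E\|W\|_F^2\le4\sum_{w,w'}|\mathbb E\operatorname{tr}(Z_wZ_{w'}^\top)|$, where $w$ and $w'$ are reduced. Expanding the traces gives
$$\mathbb E\|W\|_F^2\le4\sum_\gamma\omega(\gamma),\qquad\omega(\gamma)=\Big|\mathbb E\prod_{t=1}^{2h}Z_{l_t}(i_{t-1},i_t)\Big|.$$
Here $\gamma=(i_0,l_1,i_1,\dots,l_{2h},i_{2h}=i_0)$ runs over the closed walks of $4h$ steps in the complete bipartite graph of rows and columns that satisfy
$$i_{t-1}\ne i_t\quad(1\le t\le2h),\qquad l_t\ne l_{t+1}\quad(1\le t<2h,\ t\ne h).\tag{B.1}$$

Suppose that $\gamma$ visits $a$ distinct rows, $b$ distinct columns and $c$ distinct edges. These form a connected graph $G$ with cycle rank $g=c-a-b+1\ge0$. If some column occurs exactly once among $l_1,\dots,l_{2h}$, then $\omega(\gamma)=0$ by independence and centering. We may therefore assume that $b\le h$.

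*Degrees.* By (B.1), every vertex of $G$ has degree at least two, except possibly the rows $i_0$ and $i_h$. In particular, $c\ge2b$. In the identity
$$\sum_{v\in G}(\deg v-2)=2g-2,$$
the negative terms total at least $-2$. Thus every degree is at most $2g+2$.

*Number of shapes.* The *shape* of $\gamma$ is obtained by relabelling its rows, and separately its columns, in order of first appearance. To specify a shape, record which of the following occurs at each step:

- The walk moves to a new vertex.
- It moves along a new edge to an old vertex. This happens exactly $c-(a+b-1)=g$ times, and we record the destination, one of at most $2h$ vertices.
- It moves along an old edge. We record which of the at most $2g+2$ old edges at the current vertex it takes.

Apart from the $g$ destinations, each step has at most $2g+4\le4\cdot2^g$ possible records. The number of shapes with cycle rank $g$ is therefore at most
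$$(2g+4)^{4h}(2h)^g\le2^{8h}(2h\,16^h)^g\le2^{8h}(n/2)^g,\tag{B.2}$$
where we used $4h\,16^h\le64^h\le n$.

*Weight of a shape.* Bound each factor in $\omega(\gamma)$ by
$$|Z_l(i,j)|\le|Y_{il}||Y_{jl}|+\mathbb E|Y_{il}|\,\mathbb E|Y_{jl}|,$$
and expand the product into $4^h$ terms. By independence, the expectation of each term is a product of moments $\mathbb E|Y_{il}|^\nu$ with $1\le\nu\le2h$. Every edge of $G$ contributes at least one such moment. Each is at most $p\le1$ by Lemma A.1(i), so $\omega(\gamma)\le4^hp^c$.

At most $n^am^b$ walks have a given shape. Since $np\le1\le nmp^2$, $c\ge2b$ and $b\le h$, their total weight is at most
$$4^hn^am^bp^c=4^hn^{1-g}(nmp^2)^b(np)^{c-2b}\le4^hn^{1-g}(49D)^h.\tag{B.3}$$
Multiplying (B.2) by (B.3) and summing over $g$ yields
$$\sum_\gamma\omega(\gamma)\le n(2^{10}\cdot49D)^h\sum_{g\ge0}2^{-g}\le2n(2^{16}D)^h.\qquad∎$$

### B.3 Conclusion

Set
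$$h=\lfloor\log_{64}n\rfloor\ge1,\qquad L=2/\varepsilon\ge1,\qquad\lambda=2^{20}(L\sqrt\tau+L^2).$$
Then $\lambda^2\ge2^{40}D$ and $n\le64^{h+1}\le2^{12h}$. Lemma B.2 and Markov's inequality give
$$\mathbb P(\|W\|_F\ge\lambda^h)\le8n\,2^{-24h}\le8/n.$$
Lemma A.1(iii) with $t=1/(np)$ gives
$$\mathbb P\big(\max_lR_l>L\big)\le em(np)^L\le e/m\le3/n.$$
So, with probability at least $1-11/n$, we have $\|W\|_F<\lambda^h$ and $R_l\le L$ for all $l$. Assume that this event occurs.

Let $D_{il}=\sum_j|A_l(i,j)|$. Then $D_{il}\le R_l^2\le L^2$ and $\sum_lD_{il}=D_i$. By the Cauchy–Schwarz inequality and symmetry,
$$\|A_lx\|^2\le\sum_iD_{il}\sum_j|A_l(i,j)|x_j^2\le L^2\sum_jD_{jl}x_j^2.\tag{B.4}$$
In particular, $\|A_l\|\le L^2$. Also $\|\mathbb EA_l\|\le n\rho^2\le1$. Hence $\|Z_l\|\le2L^2\le\lambda/2$, and Lemma B.1 gives (1.1).

Now let $x$ be a unit vector supported on $T$. Summing (B.4) over $l$ and using $D_j\le\tau$ on $T$, we find
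$$\sum_l\|Z_lx\|^2\le2L^2\tau+2m(n\rho^2)^2\le2L^2\tau+2D\le\lambda^2/2.$$
Inequality (1.1) then gives $|x^\top(A-\mathbb EA)x|\le2\lambda$. As the matrix is symmetric,
$$\|(A-\mathbb EA)_T\|\le2\lambda\le2^{23}\left(\varepsilon^{-1}\sqrt\tau+\varepsilon^{-2}\right).\qquad∎$$

## Appendix C. Proof of Lemma 5.4

Fix $i$ and let $R_l'=R_l-|Y_{il}|$, which is independent of $Y_{il}$. Write $D_i=S_1+S_2$, where
$$S_1=\sum_l\mathbb I\{|Y_{il}|=1\}R_l',\qquad S_2=\sum_l|Y_{il}|\,\mathbb I\{|Y_{il}|\ge2\}R_l'.$$

Lemma A.1(iii) gives $\mathbb Ee^{R_l'}\le e^{enp}\le1+15np$. The second inequality follows from convexity, because $np\le1$ and $e^e<16$. Since $\mathbb P(|Y_{il}|=1)\le p$ and the columns are independent,
$$\mathbb Ee^{S_1}\le(1+15np^2)^m\le e^{735D}.$$
Thus $\mathbb P(S_1>736D)\le e^{-D}$.

Parts (i) and (ii) of Lemma A.1 give $\mathbb ES_2\le m\cdot2p^2\cdot np=98pD$, so $\mathbb P(S_2>98D)\le p\le1/n$.

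For $\tau\ge834D$, it follows that $\mathbb P(i\notin T)\le e^{-D}+1/n$. Summing over $i$ and applying Markov's inequality to $n-|T|$ proves the lemma. ∎
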